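# Optimality of infinite-energy bridges between singular distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciccone, Chen, Georgiou and Pavon constructed a feedback that steers a linear stochastic system between degenerate Gaussian laws. Its energy is infinite, and they left open in what sense it is optimal. We study this question for arbitrary end-point laws with finite second moments. We assume that noise and control share one channel and that the system is controllable on every subinterval. Controls are compared through the energy spent up to time $t<T$, with no penalty term, in the weakly overtaking sense. We show that the Schrödinger bridge feedback is the only possible optimum, and we compute its energy up to $o(1)$. It is optimal whenever the coefficients are constant or analytic. In that case the upper limit of the excess energy of any competitor equals its integrated mean-square deviation from the feedback. For some systems with $C^\infty$ coefficients, no optimal control exists. Among growth bounds on the inverse controllability Gramian in a specified range, we determine exactly those that guarantee an optimum.

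## I. Introduction

Schrödinger's bridge problem can be read as a minimum-energy problem for a diffusion with two prescribed marginals [4], [5]. For linear systems, it is solved in [2] for nondegenerate Gaussian marginals and in [3] for marginals with densities. Distinct noise and control channels, with positive definite covariances, are treated in [6]. All these results concern controls of finite energy.

Ciccone, Chen, Georgiou and Pavon [1] considered singular covariances, for which every control that reaches the target has infinite energy. Their main theorem gives a closed-form feedback that attains the terminal covariance. They make no optimality claim for it, and they pose the comparison of infinite-energy controls as an open problem.

Related work either constructs the process or modifies the cost. Mixtures of pinned diffusions and their drifts are classical [4], [8], [9]; see [10] for strong solutions with a point target and [11] for a recent account of the Brownian case. For point targets, Fleming and Sheu [7] stop before the final time and add a penalty. Jiang, Xu and Zhang [12] relax the marginal constraints by transport penalties and find a logarithmic blow-up of the value.

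Here we leave the cost and the constraint unchanged. We compare the truncated energies $J_t(u)=\mathbb E\int_0^t|u_s|^2ds$ by the weak overtaking criterion of infinite-horizon control [13], [14]. Under the controllability assumption of [1], and for any two marginals with finite second moments, we obtain the following.

- The bridge feedback $u^*$ reaches the target, and no other control can be optimal. Its energy is determined up to $o(1)$ (Theorem 1).
- For a class of systems that includes all constant and analytic ones, every control $u$ that reaches the target satisfies
$$\limsup_{t\nearrow T}\,[J_t(u)-J_t(u^*)]=D_T(u)\in[0,\infty].$$
Here $D_T(u)$ is the integrated mean-square deviation of $u$ from the feedback. Thus $u^*$ is the unique optimum (Theorem 2(a)).
- Controllability alone does not guarantee an optimum, even with $C^\infty$ coefficients. Theorem 2(b) shows that the growth condition in Theorem 2(a) is sharp within the scale defined in Section IV.

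The form of the feedback is not new. To our knowledge, the optimality statements and the threshold are new, even for the Gaussian marginals of [1]. The proofs combine Föllmer's relation between forward and backward energies [15] with the Talagrand and HWI inequalities.

Section II explains the choice of criterion. Section III collects known results, and Section IV formulates the problem. Section V contains the theorems, Section VI an example, and Section VII closing remarks. Auxiliary proofs are in the Appendix.

## II. The Brownian Bridge

Let $dX_t=u_tdt+dW_t$ be scalar, with $X_0=0$, and require $X_t\to0$ as $t\nearrow1$. The Brownian bridge $X^*$ uses $u_t^*=-X_t^*/(1-t)$ and has variance $t(1-t)$. Hence
$$J_t(u^*)=\log\frac1{1-t}-t.$$
The integral $\int_s^tu^*=X^*_t-X^*_s-(W_t-W_s)$ has $L^2$ norm at most $3\sqrt{1-s}$, so control effort can be postponed.

Take $0=s_1<t_1<s_2<\cdots\to1$. Set $u=0$ on $[s_j,t_j)$, and
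$$u_t=u_t^*+\frac1{s_{j+1}-t_j}\int_{s_j}^{t_j}u_r^*\,dr\qquad\text{on }[t_j,s_{j+1}).$$
The state rejoins $X^*$ at each $s_j$ and tends to $0$ in $L^2$. Since $J_{t_j}(u)=J_{s_j}(u)$ does not depend on $t_j$, we can choose the times recursively so that $J_{t_j}(u)/J_{t_j}(u^*)\to0$.

Thus the bridge is not cheaper than every competitor at all late times, and an upper limit is needed in the comparison. The question is whether postponed effort must always be repaid, or whether new savings can finance it forever.

## III. Review of Previous Results

Consider the system
$$d\zeta_t=A(t)\zeta_t\,dt+B(t)(u_t\,dt+dW_t),\qquad \zeta_0\sim\mu_0,\tag{1}$$
in $\mathbb R^n$. The matrices $A,B$ are continuous on $[0,T]$, and $W$ is an $m$-dimensional Wiener process. Let $\Phi$ be the transition matrix of $A$, and put $X_t=\Phi(T,t)\zeta_t$ and $\beta(t)=\Phi(T,t)B(t)$. Then
$$dX_t=\beta(t)(u_t\,dt+dW_t).\tag{2}$$
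The processes $X_t$ and $\zeta_t$ have the same limits as $t\nearrow T$, so we work with (2). The following assumption, taken from [1], holds throughout.

**Assumption 1.** $G(s,t):=\int_s^t\beta\beta'\,dr\succ0$ for all $0\le s<t\le T$.

We write $G(t)=G(t,T)$.

For centered Gaussian marginals with positive definite covariances, the minimum-energy control is a linear feedback $-B'Q^{-1}\zeta$ [2]. In [1], singular covariances $\Sigma_0,\Sigma_T$ are perturbed by multiples of the projections onto their kernels. The gains converge on $[0,T)$ as the perturbation vanishes. Under the limiting feedback, the covariance tends to $\Sigma_T$ [1, Theorem 2], and the pinned laws are those of the uncontrolled system [1, Proposition 6].

We use the following notation:

- $\mathcal P_2$ is the set of laws on $\mathbb R^n$ with finite second moment.
- $\gamma_S$ is the law $N(0,S)$ or its density.
- $H$ is relative entropy and $h$ is differential entropy.
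- $\mathcal W_S$ is the quadratic Wasserstein distance for the norm $|S^{-1/2}x|$.
- $C$ is a constant that may change between occurrences.

Both $H$ and $\mathcal W_S$ are jointly lower semicontinuous under weak convergence. We also need four published facts.

**(F1) Entropic couplings** [16, Section 1]. Let $\rho,\mu\in\mathcal P_2$ and $S\succ0$. The functional
$$H(\pi|\rho\otimes\mu)-\int\log\gamma_S(y-x)\,d\pi$$
has a unique minimizer among couplings of $\rho$ and $\mu$. It is the only coupling of the form
$$\pi(dx,dy)=e^{a(x)+b(y)}\gamma_S(y-x)\,\rho(dx)\mu(dy).\tag{3}$$
Moreover $a\in L^1(\rho)$ and $b\in L^1(\mu)$, and the minimum is $\int a\,d\rho+\int b\,d\mu$.

**(F2) Stability** [17, Proposition 1.2 and Theorem 1.4]. If $\mu_j\to\mu$ weakly, with all these laws in $\mathcal P_2$, and $S_j\to S\succ0$, then the corresponding minimizers converge weakly.

**(F3) Talagrand's inequality** [18]. $\mathcal W_S(\rho,\gamma_S)^2\le2H(\rho|\gamma_S)$.

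**(F4) HWI inequality** [19], [20, Corollary 20.13]. If $\rho,\mu\in\mathcal P_2$ and $h(\rho)$ is finite, then
$$h(\rho)-h(\mu*\gamma_S)\le\sqrt n\;\mathcal W_S(\rho,\mu*\gamma_S).$$
This is HWI relative to Lebesgue measure, together with the fact that $\mu*\gamma_I$ has Fisher information at most $n$.

## IV. Problem Statement

Fix $\mu_0,\mu_T\in\mathcal P_2$. Let $\xi$ be a random vector independent of $W$, of which $\zeta_0$ is a function. Let $(\mathcal F_t)$ be the augmented filtration generated by $\xi$ and $W$. Controls that agree $dt\otimes\mathbb P$-a.e. are identified.

**Definition 1.** A control is *admissible* if it is progressively measurable and $J_t(u)<\infty$ for all $t<T$. It is *steering* if, in addition, the law $\rho_t$ of $X_t$ converges weakly to $\mu_T$ as $t\nearrow T$.

As in [1], only convergence in distribution is required. No convergence of paths or moments is assumed.

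**Definition 2.** A steering control $u$ is *optimal* if every steering control $v$ satisfies
$$\limsup_{t\nearrow T}\,[J_t(v)-J_t(u)]\ge0 .$$

If some steering control has finite total energy, this is the usual notion of minimum energy.

**Problem 1.** Decide when an optimal control exists, and find all optimal controls.

The answer depends on how ill-conditioned $G(t)$ becomes near $T$. Define the tower sequence by $e_0=1$ and $e_{k+1}=\exp e_k$.

**Definition 3.** A *gauge* is a nondecreasing function $\psi$ on $[1,\infty)$ such that $r\le\psi(r)\le Ce^{\theta r}$ for some $C$ and some $\theta\in(0,1)$. The system is *of class $\psi$* if, for some $C$ and all $t$ near $T$,
$$\log\|G(t)^{-1}\|\le C\,\psi\Big(\log\frac1{\|G(t)\|}\Big).$$
The gauge is *explosive* if, for some $c\ge2$ and $r_0\ge1$, the sequence $r_{k+1}=c\,\psi(r_k)$ satisfies $r_k\ge e_k$ for all $k$. Otherwise it is *tame*.

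We will use the following observation. For $C\ge1$,
$$y_{k+1}\ge e^{y_k/C}\text{ for all }k,\quad y_0\ge2C\max(1,\log2C)\quad\Longrightarrow\quad y_k\ge e_k\text{ for all }k.\tag{4}$$
Indeed, $z_k=y_k/(2C)$ satisfies $z_{k+1}\ge e^{2z_k}/(2C)\ge e^{z_k}$ by induction.

The gauges $r^p$, $p\ge1$, are tame, because their orbits grow at most doubly exponentially. The gauges $r\exp(r^\delta)$, $0<\delta<1$, are explosive, by (4) applied to $y_k=r_k^\delta$.

## V. Main Results

Let $\pi^*$ be the coupling (3) for $(\rho_0,\mu_T,G(0))$. Let $a,b$ be its potentials and $\mathcal C=\int a\,d\rho_0+\int b\,d\mu_T$ its cost. Define
$$\varphi(t,x)=\int\gamma_{G(t)}(y-x)e^{b(y)}\mu_T(dy),\qquad
p_{t,x}(dy)=\frac{\gamma_{G(t)}(y-x)e^{b(y)}}{\varphi(t,x)}\,\mu_T(dy).$$
Then $\varphi(0,\cdot)=e^{-a}$ holds $\rho_0$-a.e., and $\pi^*=\rho_0(dx)\,p_{0,x}(dy)$.

Let $\bar y(t,x)$ be the mean of $p_{t,x}$, and let $V(t,x)=\int|y|^2p_{t,x}(dy)$. The *bridge feedback* is
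$$K(t,x)=\beta(t)'\nabla\log\varphi(t,x)=\beta(t)'G(t)^{-1}\big(\bar y(t,x)-x\big).\tag{5}$$
For an admissible $u$ with state $X$, set
$$D_t(u)=\mathbb E\int_0^t|u_s-K(s,X_s)|^2ds,\qquad 0\le t\le T.$$
Finally, write $q_{st}(x,z)=\gamma_{G(s,t)}(z-x)$ and $\sigma_t=\mu_T*\gamma_{G(t)}$.

**Lemma 1.** On $(0,T)\times\mathbb R^n$, the function $\varphi$ is positive and $C^{1,2}$, and it solves
$$\partial_t\varphi+\tfrac12\operatorname{tr}(\beta\beta'\nabla^2\varphi)=0.$$
For $t$ in compact subsets of $(0,T)$, we have $|\log\varphi|\le C(1+|x|^2)$ and $|\nabla\log\varphi|\le C(1+|x|)$. Moreover,
$$|\bar y(t,x)-\bar y(t,\tilde x)|\le\tfrac12\big(V(t,x)+V(t,\tilde x)\big)\,|G(t)^{-1}(x-\tilde x)|.\tag{6}$$

**Proposition 1.** Equation (2) with $u_t=K(t,X_t)$ has a strong solution $X^*$ on $[0,T)$, and $u_t^*=K(t,X_t^*)$ is a steering control. The process $X^*$ converges at $T$ almost surely and in $L^2$. Its law is the mixture, with weights $\pi^*$, of the pinned laws of the uncontrolled system. It is pathwise unique among solutions for which $\int_0^tV(s,X_s)ds<\infty$ a.s. for every $t<T$.

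Both statements are proved in the Appendix. We turn to the comparison of energies. For an admissible control and $0<t<T$, define
$$F_t=J_t+2h(\rho_t),\qquad \ell_t=\mathbb E\log\varphi(t,X_t),$$
and put $\ell_0=-\int a\,d\rho_0$. In Föllmer's theory [15], the increments of $F$ are energies of the time-reversed process. We need only the following statement about two-time marginals, which avoids constructing that process.

**Lemma 2.** Let $u$ be admissible, and let $\pi_{st}$ be the law of $(X_s,X_t)$. Then $h(\rho_t)$ is finite for $0<t<T$, and
$$J_t-D_t=2(\ell_t-\ell_0).\tag{7}$$
For $0\le s<t<T$, with $s>0$ in (9),
$$2H\big(\pi_{st}\,\big|\,\rho_s(dx)\,q_{st}(x,z)\,dz\big)\le J_t-J_s,\tag{8}$$
$$2H\big(\pi_{st}\,\big|\,q_{st}(x,z)\,dx\,\rho_t(dz)\big)\le F_t-F_s,\tag{9}$$
$$2H\Big(\pi_{st}\,\Big|\,\rho_s(dx)\,q_{st}(x,z)\frac{\varphi(t,z)}{\varphi(s,x)}\,dz\Big)\le D_t-D_s.\tag{10}$$

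*Proof.* Inequality (8) is a standard consequence of Girsanov's theorem [4]. Switch $u$ off when $\int_s^{\cdot}|u|^2$ reaches $N$. There is a measure $\mathbb Q$, equal to $\mathbb P$ on $\mathcal F_s$, under which the resulting state is uncontrolled on $[s,t]$. It satisfies $2H(\mathbb P|\mathbb Q)\le J_t-J_s$. Data processing and the limit $N\to\infty$ give (8).

Taking $s=0$ in (8) gives $h(X_t)\ge h(X_t|X_0)>-\infty$. The second moment of $X_t$ bounds $h(X_t)$ from above.

We repeatedly use the change-of-reference rule. If $d\alpha=e^g\,d\alpha'$ on a set carrying $\pi$, and $g\in L^1(\pi)$, then
$$H(\pi|\alpha')=H(\pi|\alpha)+\int g\,d\pi .$$
By this rule, the left side of (9) is that of (8) plus $2h(\rho_t)-2h(\rho_s)$. This proves (9). Likewise, the left side of (10) is that of (8) minus $2(\ell_t-\ell_s)$. So (10) will follow from (7).

For $0<s<t$, Itô's formula and Lemma 1 give
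$$2(\ell_t-\ell_s)=\mathbb E\int_s^t(2K'u-|K|^2)\,dr=J_t-J_s-\mathbb E\int_s^t|u-K|^2dr .$$
It remains to show that $\ell_s\to\ell_0$ as $s\searrow0$. The left side of (10) for the times $(0,s)$ is nonnegative, so $2(\ell_s-\ell_0)\le J_s\to0$.

For the lower bound, note that
$$\frac{\varphi(s,z)}{\varphi(0,x)}=\int\frac{\gamma_{G(s)}(y-z)}{\gamma_{G(0)}(y-x)}\,p_{0,x}(dy).$$
Let $Y$ have conditional law $p_{0,X_0}$ given $(X_0,X_s)$, so that $Y\sim\mu_T$. Jensen's inequality gives
$$\ell_s-\ell_0\ge\mathbb E\big[\log\gamma_{G(s)}(Y-X_s)-\log\gamma_{G(0)}(Y-X_0)\big].$$
The right side tends to $0$, because $X_s\to X_0$ in $L^2$. ∎

By (9), $F$ is nondecreasing. Write $F_T\in(-\infty,\infty]$ for its limit.

**Proposition 2.** Every steering control satisfies $F_T=2\mathcal C+D_T$, where both sides may be infinite.

*Proof.* Fix $s\in(0,T)$. Let $\pi$ be a weak limit point of $\pi_{st}$ as $t\nearrow T$. It is a coupling of $\rho_s$ and $\mu_T$.

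The reference measures in (9) and (10) converge weakly to, respectively,
$$\alpha^-=\gamma_{G(s)}(y-x)\,dx\,\mu_T(dy),\qquad \alpha^+=\rho_s(dx)\,p_{s,x}(dy).$$
For the second limit, observe that the kernel in (10) is the mixture over $y\sim p_{s,x}$ of Gaussian laws with mean $y+G(t)G(s)^{-1}(x-y)$ and covariance at most $G(t)$.

Put $H^\pm=H(\pi|\alpha^\pm)$. Lower semicontinuity gives
$$0\le2H^-\le F_T-F_s,\qquad 0\le2H^+\le D_T-D_s.$$
We have $d\alpha^+/d\alpha^-=\rho_s(x)e^{b(y)}/\varphi(s,x)$, and the logarithm of this ratio is $\pi$-integrable. Hence, by (7),
$$2H^-=2H^++2\Big(\int b\,d\mu_T-h(\rho_s)-\ell_s\Big)=2H^++2\mathcal C+D_s-F_s .$$
If $F_T<\infty$, this yields $2\mathcal C+D_s\le F_T$. If $D_T<\infty$, it yields $F_s\le2\mathcal C+D_T$. Each inequality is trivial when its right side is infinite. Let $s\nearrow T$. ∎

To pass from $F$ back to $J$, we must control
$$\Delta_s=h(\rho_s)-h(\sigma_s),\qquad w_s=\mathcal W_{G(s)}(\rho_s,\sigma_s).$$

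**Lemma 3.** Let $u$ be steering, and let $0<s=t_0<t_1<\cdots\to T$. Then
$$w_s^2\le F_T-F_s,\tag{11}$$
$$w_s\le\sum_{j\ge0}\big\|G(s)^{-1/2}G(t_j)^{1/2}\big\|\,\sqrt{F_{t_{j+1}}-F_{t_j}},\tag{12}$$
$$\Delta_s\le n\log(1+w_s)+2n.\tag{13}$$

*Proof.* Apply (F3) to the conditional law of $X_s-X_t$ given $X_t$, and use (9). Since $G(s,t)\preceq G(s)$, we obtain
$$\mathcal W_{G(s)}(\rho_s,\rho_t*\gamma_{G(s,t)})^2\le F_t-F_s.\tag{14}$$
Letting $t\nearrow T$ gives (11).

The laws $\nu_j=\rho_{t_j}*\gamma_{G(s,t_j)}$ start at $\nu_0=\rho_s$ and converge weakly to $\sigma_s$. Convolution with a common law does not increase Wasserstein distances. So (14), applied to $(t_j,t_{j+1})$, bounds $\mathcal W_{G(s)}(\nu_j,\nu_{j+1})$ by the $j$th term of (12). The triangle inequality and lower semicontinuity give (12).

For (13), let $\lambda=1+w_s$ and $\tilde\sigma=\mu_T*\gamma_{\lambda^2G(s)}$. Then $\mathcal W_{G(s)}(\rho_s,\tilde\sigma)\le(1+\sqrt n)w_s$. By (F4),
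$$h(\rho_s)-h(\tilde\sigma)\le\sqrt n\,(1+\sqrt n)\,w_s/\lambda\le2n.$$
For independent $Y\sim\mu_T$ and $Z\sim\gamma_{G(s)}$, data processing for mutual information gives $I(Y;Y+\lambda Z)\le I(Y;Y+Z)$. This is the inequality $h(\tilde\sigma)\le h(\sigma_s)+n\log\lambda$. ∎

**Proposition 3.** If $u$ is steering and $F_T<\infty$, then $\Delta_s\to0$ as $s\nearrow T$.

*Proof.* By (11), $w_s\to0$. Hence (F4) gives $\limsup\Delta_s\le0$.

For the lower bound, fix $\eta>0$ and $t\in(s,T)$. Put $U=X_s-X_t$, and let $Z\sim\gamma_{\eta G(s)}$ be independent of $X$. Then
$$h(X_s+Z)-h(X_s)=I(X_s+Z;Z)\le I(X_s+Z;Z\,|\,X_t)=h(U+Z|X_t)-h(U|X_t).$$
Gibbs' inequality gives
$$h(U+Z|X_t)\le-\mathbb E\log\gamma_{G(s,t)}(U)+\tfrac\eta2\operatorname{tr}\big(G(s,t)^{-1}G(s)\big).$$
The quantity $-\mathbb E\log\gamma_{G(s,t)}(U)-h(U|X_t)$ is the relative entropy in (9). Letting $t\nearrow T$, we get
$$h(\rho_s*\gamma_{\eta G(s)})\le h(\rho_s)+\tfrac12(F_T-F_s)+\tfrac12n\eta .$$
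On the other hand, (F4) with $S=\eta G(s)$ gives
$$h(\sigma_s)\le h(\sigma_s*\gamma_{\eta G(s)})\le h(\rho_s*\gamma_{\eta G(s)})+\sqrt{n/\eta}\;w_s.$$
Therefore $\liminf\Delta_s\ge-n\eta/2$. Since $\eta$ is arbitrary, the claim follows. ∎

**Theorem 1.** Let Assumption 1 hold, and let $\mu_0,\mu_T\in\mathcal P_2$.

1. The feedback (5) defines a steering control $u^*$. Its state converges almost surely and in $L^2$, and it has the same pinned laws as the uncontrolled system.
2. As $t\nearrow T$,
$$J_t(u^*)=2\mathcal C-2h(\mu_T*\gamma_{G(t)})+o(1).\tag{15}$$
3. If $u$ is steering and $D_T(u)<\infty$, then $J_t(u)-J_t(u^*)\to D_T(u)$. Moreover, $D_T(u)=0$ only for $u=u^*$.
4. If $u\ne u^*$ is steering, there are a steering control $v$ and a constant $c>0$ such that $J_t(v)=J_t(u)-c$ for all $t$ near $T$. In particular, no control other than $u^*$ can be optimal.

*Proof.* Part 1 is Proposition 1. If $D_T(u)<\infty$, Propositions 2 and 3 give
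$$J_t(u)+2h(\sigma_t)=F_t-2\Delta_t\longrightarrow2\mathcal C+D_T(u).$$
Since $D_T(u^*)=0$, this proves part 2 and the limit in part 3.

Suppose $D_T(u)=0$. Then $X$ solves the closed-loop equation. By (10) with $s=0$, $X_t$ has the same law as $X_t^*$ for every $t$. Thus $\mathbb EV(t,X_t)=\mathbb EV(t,X_t^*)$, and this equals $\int|y|^2d\mu_T$ by (20) in the Appendix. The uniqueness in Proposition 1 gives $u=u^*$.

For part 4, fix $s\in(0,T)$. Apply the preceding results to (2) on $[0,s]$, with marginals $\rho_0$ and $\rho_s$. Let $u^s$ and $X^s$ be the corresponding bridge control and state. Any finite-energy control for this problem has $F$ bounded above, and hence finite $D$ by Proposition 2. By part 3, $u^s$ is therefore the unique minimum-energy control. There are two cases.

*Case 1: $u=u^s$ on $[0,s)$ for every $s$.* Then $\pi_{0s}$ is the coupling (3) for $(\rho_0,\rho_s,G(0,s))$. By (F2), $\pi_{0s}\to\pi^*$ as $s\nearrow T$.

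For fixed $t<s$, the law $\rho_t$ is the $\pi_{0s}$-mixture of Gaussian laws with mean $x+G(0,t)G(0,s)^{-1}(y-x)$ and covariance $G(0,t)-G(0,t)G(0,s)^{-1}G(0,t)$. Letting $s\nearrow T$ shows that $\rho_t$ is the law of $X^*_t$. By (7), $D_t(u)=J_t(u)-J_t(u^*)$. This is nonpositive, because $u=u^t$ has minimum energy on $[0,t]$. So $D_T(u)=0$ and $u=u^*$, which is excluded.

*Case 2: $c:=J_s(u)-J_s(u^s)>0$ for some $s$.* Let $\Theta=(\xi,W|_{[0,s]})$. On $[s,T)$, the control $u$ is a nonanticipative functional of $\Theta$ and $W_\cdot-W_s$.

The vector $X^s_{s/2}-\mathbb E[X^s_{s/2}\,|\,X_0,X^s_s]$ is $\mathcal F_s$-measurable, nondegenerate Gaussian, and independent of $X^s_s$. Use it as the randomizer in the transfer theorem [21]. This gives an $\mathcal F_s$-measurable $\tilde\Theta$ such that $(\tilde\Theta,X^s_s)$ has the law of $(\Theta,X_s)$.

Let $v=u^s$ on $[0,s)$. Afterwards, let $v$ be the same functional as $u$, evaluated at $\tilde\Theta$ and $W_\cdot-W_s$. On $[s,T)$, the state and control have the same joint law under $v$ as under $u$. Hence $v$ is steering, and $J_t(v)=J_t(u)-c$ for $t\ge s$. ∎

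It remains to handle competitors with $D_T(u)=\infty$, such as those that postpone effort. We can now answer Problem 1.

**Theorem 2.** Let $\psi$ be a gauge.

**(a)** Suppose $\psi$ is tame. For every system of class $\psi$ satisfying Assumption 1, all $\mu_0,\mu_T\in\mathcal P_2$, and every steering control $u$,
$$\limsup_{t\nearrow T}\,[J_t(u)-J_t(u^*)]=\mathbb E\int_0^T|u_t-K(t,X_t)|^2dt\in[0,\infty].\tag{16}$$
Consequently, $u^*$ is the unique optimal control.

**(b)** Suppose $\psi$ is explosive. There is a system of class $\psi$ satisfying Assumption 1, with $n=m=2$, $A=0$ and diagonal $B\in C^\infty[0,T]$, for which the problem with $\mu_0=\mu_T=\delta_0$ has no optimal control. For this problem, some steering control satisfies $J_t(u)-J_t(u^*)\to-\infty$.

*Proof of (a).* By Theorem 1, we only need to consider $D_T(u)=\infty$. Then $F_T=\infty$ by Proposition 2. Suppose that $J_t(u)-J_t(u^*)$ is bounded above. We show that $\psi$ is then explosive.

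The function $\|G(t)\|$ decreases continuously and strictly to $0$. For large $r$, define $t(r)$ by $\|G(t(r))\|=e^{-r}$, and set $f(r)=F_{t(r)}$. Then $f$ is nondecreasing and tends to infinity. Below, $r$ is always large, and in particular $f(r)\ge2$.

By (15), $J_t(u)\le C-2h(\sigma_t)$ near $T$. This has two consequences. First,
$$f(r)\le C+2\Delta_{t(r)}.\tag{17}$$
Second, $h(\sigma_t)\ge h(\gamma_{G(t)})$, so $J_t(u)\le C+n\log\|G(t)^{-1}\|$. We also have $2h(\rho_t)\le C+\mathbb E|X_t|^2\le C(1+J_t(u))$. Hence there is $C_0\ge2$ such that
$$f(r)\le C_0\psi(r),\qquad \|G(t(r))^{-1}\|\le e^{C_0\psi(r)}.\tag{18}$$

Put $c=C_0/(1-\theta)$ and $R=c\,\psi(r)$. Apply (12) to the times $t(r),t(R),t(R+1),\dots$. Using (18) and $\psi(r)\le Ce^{\theta r}$, we obtain
$$\begin{aligned}
w_{t(r)}&\le\sqrt{f(R)}+e^{C_0\psi(r)/2}\sum_{j\ge0}e^{-(R+j)/2}\sqrt{f(R+j+1)}\\
&\le\sqrt{f(R)}+Ce^{[C_0\psi(r)-(1-\theta)R]/2}=\sqrt{f(R)}+C.
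\end{aligned}$$
Combining this with (13) and (17) gives a constant $C_1\ge1$ such that
$$f(r)\le C_1\log f\big(c\,\psi(r)\big)\qquad\text{for all large }r.$$

Choose $r_0$ with $f(r_0)$ large, and let $r_{k+1}=c\,\psi(r_k)$. Then $f(r_{k+1})\ge\exp(f(r_k)/C_1)$, so $f(r_k)\ge e_k$ by (4). By (18), $r_{k+1}\ge f(r_k)\ge e_k$. The orbit starting at $r_1$ shows that $\psi$ is explosive, a contradiction.

This proves (16), so $u^*$ is optimal. Uniqueness is part 4 of Theorem 1.

*Proof of (b).* The idea is to let two coordinates take turns: each postpones enough effort to cover the repayment made by the other.

*The system.* Take an orbit $r_{k+1}=c\,\psi(r_k)$ with $r_k\ge e_k$. After discarding its first term we may assume $r_0\ge2$. Also $r_{k+1}\ge2r_k$. Put $\omega_k=\frac14e^{-r_k}$, so that $\omega_{k+1}\le\omega_k/7$.

Let $T=1$, $\tau_k=1-2^{-k}$ and $I_k=[\tau_k,\tau_{k+1}]$. Fix a smooth function that is positive on $(0,1)$ and zero elsewhere. Let $\chi_k$ be its affine rescaling to $I_k$, normalized by $\int\chi_k^2=1$.

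On $I_k$, call coordinate $i\in\{1,2\}$ *active* if $i\equiv k\pmod2$, and *passive* otherwise. Define $B=\operatorname{diag}(\beta_1,\beta_2)$ on $I_k$ by
$$\beta_i=\sqrt{\omega_k}\,\chi_k\ \ \text{(active)},\qquad \beta_i=\sqrt{\omega_{k+1}}\,\chi_k\ \ \text{(passive)},$$
and set $B(1)=0$. Since $\sqrt{\omega_k}\le e^{-2^k}$, we have $B\in C^\infty[0,1]$. Assumption 1 holds because each $\beta_i$ has only countably many zeros.

Write $G=\operatorname{diag}(g_1,g_2)$. If $i$ is active on $I_k$, summing the masses gives
$$\omega_k\le g_i(\tau_k)\le2\omega_k,\qquad 2\omega_{k+2}\le g_i(\tau_{k+1})\le3\omega_{k+2},\qquad g_i(\tau_{k+1})\le2g_i(\tau_{k+2}).\tag{19}$$
The passive entry lies in $[\omega_{k+1},3\omega_{k+1}]$ throughout $I_k$.

If the active entry is at least $\omega_{k+1}$, then $\|G\|\le e^{-r_k}$ and $\|G^{-1}\|\le4e^{r_{k+1}}$. Otherwise, $\|G\|\le e^{-r_{k+1}}$ and $\|G^{-1}\|\le4e^{r_{k+2}}$. In both cases
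$$\log\|G^{-1}\|\le2c\,\psi\big(\log(1/\|G\|)\big),$$
so the system is of class $\psi$.

*The bridge.* Here $u_i^*=-\beta_iX_i^*/g_i$ and $\mathbb E(X_i^*)^2=g_i(1-g_i/g_i(0))$. The energy of $u_i^*$ on $[s,t]$ is therefore
$$\log\frac{g_i(s)}{g_i(t)}-\frac{g_i(s)-g_i(t)}{g_i(0)}.$$
As in Section II, $\big\|\int_s^t\beta_iu_i^*\big\|_{L^2}\le3\sqrt{g_i(s)}$.

*The competitor.* Let $\lambda_0=5$ and $\lambda_{k+1}=e^{2\lambda_k}$. Since $e_2>15$, induction gives $3\lambda_k\le e_{k+2}\le r_{k+2}$. For $i$ active on $I_k$, (19) yields
$$\log\frac{g_i(\tau_k)}{g_i(\tau_{k+1})}\ge\tfrac34r_{k+2}-\log3>\lambda_k+\log2 .$$
So there are times $\tau_k<\tau_k'<s_k<\tau_{k+1}$ with
$$g_i(\tau_k')=\tfrac12g_i(\tau_k),\qquad g_i(s_k)=e^{\lambda_k}g_i(\tau_{k+1}).$$
For each $k$, with $i$ active on $I_k$, put $Y_k=\int_{s_k}^{\tau_{k+2}}\beta_iu_i^*\,dt$ and define
$$u_i=0\ \text{ on }[s_k,\tau_{k+2}),\qquad
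u_i=u_i^*+\frac{2\beta_iY_k}{g_i(\tau_{k+2})}\ \text{ on }[\tau_{k+2},\tau'_{k+2}).$$
Elsewhere let $u_i=u_i^*$. Here $u^*$ denotes the process generated by $X^*$. For each coordinate these intervals are disjoint, so $u$ is well defined and admissible.

The difference $X_i-X_i^*$ vanishes outside the intervals $[s_k,\tau'_{k+2}]$. On such an interval its $L^2$ norm is at most $3\sqrt{g_i(s_k)}$. Hence $X_t\to0$ in $L^2$, and $u$ is steering.

*The energy balance.* Idling on $[s_k,\tau_{k+1}]$ saves at least $\lambda_k-1$. By (19), the correction term on $[\tau_{k+2},\tau'_{k+2})$ has energy
$$2\,\mathbb EY_k^2/g_i(\tau_{k+2})\le36e^{\lambda_k}.$$
Use $|x+y|^2-|x|^2\le|x|^2+2|y|^2$. The excess energy accumulated up to any time in that interval is then at most $\log2+72e^{\lambda_k}\le73e^{\lambda_k}$.

Let $t\in I_l$ with $l\ge2$. The savings with index $k\le l-1$ have been made, while only the corrections with index $k\le l-2$ have begun. Since $e^{\lambda_k}>148$,
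$$J_t(u)-J_t(u^*)\le\sum_{k=0}^{l-2}\big(73e^{\lambda_k}+1-\lambda_{k+1}\big)\le-\tfrac12\lambda_{l-1}\longrightarrow-\infty .$$
Thus $u^*$ is not optimal. By part 4 of Theorem 1, no other control is optimal either. ∎

**Corollary 1.** Let Assumption 1 hold, and let $\mu_0,\mu_T\in\mathcal P_2$. Identity (16) holds, and $u^*$ is the unique optimal control, in each of the following cases:

- $A$ and $B$ are constant, or analytic in a neighborhood of $T$;
- $B(T)$ has rank $n$;
- $n=1$.

*Proof.* In the first two cases $\det G(t)\ge c(T-t)^p$ for some $c,p>0$. In the analytic case, this holds because $\det G$ is analytic and not identically zero. Since $\|G(t)\|\le C(T-t)$, we get
$$\|G^{-1}\|\le\|G\|^{n-1}/\det G\le C\|G\|^{-p}.$$
If $n=1$, then $\|G^{-1}\|=\|G\|^{-1}$. In all cases the system is of class $\psi(r)=r$, which is tame. ∎

Finally, we specialize to the marginals of [1]. The proof of the next result is in the Appendix.

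**Corollary 2.** Let Assumption 1 hold, and let $\mu_T=N(0,\Sigma_T)$ with $\Sigma_T\succeq0$.

**(a)** Let $\mu_0=N(0,\Sigma_0)$ with $\Sigma_0\succeq0$. Put $M=G(0)$ and
$$\hat\Sigma_0=M^{-1}\Phi(T,0)\Sigma_0\Phi(T,0)'M^{-1},$$
$$\Gamma=\Sigma_T^{1/2}\Big[\tfrac12I+\big(\tfrac14I+\Sigma_T^{1/2}\hat\Sigma_0\Sigma_T^{1/2}\big)^{1/2}\Big]^{-1}\Sigma_T^{1/2},\qquad
\Gamma_t=\big[I+\Gamma(G(t)^{-1}-M^{-1})\big]^{-1}\Gamma .$$
Then
$$u_t^*=-\beta(t)'\big[G(t)^{-1}-G(t)^{-1}\Gamma_tG(t)^{-1}\big]\Phi(T,t)\,\zeta_t .$$
This gain is the limit of the gains of [2] along every positive definite approximation of $(\Sigma_0,\Sigma_T)$. In particular, $u^*$ is the control of [1].

**(b)** Let $A,B$ be constant and $\mu_0\in\mathcal P_2$. Put $d_j=n-\operatorname{rank}[\Sigma_T,B,AB,\dots,A^{j-1}B]$, with $d_0=n-\operatorname{rank}\Sigma_T$. For some constant $c_*$,
$$J_t(u^*)=\kappa\log\frac1{T-t}+c_*+o(1),\qquad \kappa=d_0+2\sum_{j=1}^{n-1}d_j .$$
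Every steering control satisfies $\limsup_{t\nearrow T}\big[J_t(u)-\kappa\log\frac1{T-t}\big]\ge c_*$, with equality only for $u=u^*$.

## VI. Example

Take the inertial particle $dx=v\,dt$, $dv=u\,dt+dW$, with $T=1$. For $\varepsilon=1-t$,
$$G(t)=\begin{bmatrix}\varepsilon^3/3&\varepsilon^2/2\\ \varepsilon^2/2&\varepsilon\end{bmatrix}.$$
Corollary 2 gives $\kappa=1$ if only the final velocity is deterministic. It gives $\kappa=3$ if only the final position is deterministic, and $\kappa=4$ if both are.

The data simulated in [1] are $\Sigma_0=\operatorname{diag}(1,0)$ and $\Sigma_T=\operatorname{diag}(0.2,0)$. Here $\Gamma=\operatorname{diag}(g,0)$, where $g>0$ solves $g+144g^2=0.2$. Formula (15) gives
$$J_t(u^*)=\log\frac1{1-t}+c_*+o(1),\qquad c_*=12.4-288g-\log(12g)\approx3.518 .$$
By Corollary 1, that control is the unique optimum among all steering controls, including nonlinear and path-dependent ones.

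For a non-Gaussian target, let the final position be $\pm1$ with equal probabilities, and let the final velocity be an independent standard Gaussian. The entropy $h(\sigma_t)$ exceeds that of either Gaussian component by an amount in $[0,\log2]$. The optimal control therefore has energy $3\log\frac1{1-t}+O(1)$.

## VII. Concluding Remarks and Future Directions

For constant and analytic systems satisfying Assumption 1, the feedback of [1] is the unique minimizer of the unpenalized energy in the weakly overtaking sense. The same holds for its extension to all marginals with finite second moments. For general time-varying systems it remains the only candidate, but an optimum may fail to exist.

Theorem 2 is sharp for classes of systems defined by a gauge. It does not characterize the individual systems that admit an optimum, and such a characterization remains open. Our entropy estimates also require noise and control to share a channel. With distinct channels, a different argument would be needed.

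## Appendix

### A. Proof of Lemma 1

Choose $x_0$ with $\varphi(0,x_0)<\infty$. For $t$ in a compact subset of $(0,T)$, the matrix $G(t)^{-1}-G(0)^{-1}$ is uniformly positive definite. Hence, for some $c>0$,
$$\gamma_{G(t)}(y-x)\le Ce^{C|x|^2-c|y|^2}\gamma_{G(0)}(y-x_0).$$
This justifies differentiation under the integral, which gives the differential equation. It also gives the upper bound on $\log\varphi$. The lower bound follows by restricting the integral to a bounded set of positive measure. The function $\log\varphi+\frac12x'G^{-1}x$ is convex in $x$ and has quadratic growth, so its gradient has linear growth.

Let $p,\tilde p$ be the densities of $p_{t,x},p_{t,\tilde x}$ with respect to $\mu_T$, and let $\delta=\bar y(t,x)-\bar y(t,\tilde x)$. Up to an additive constant, $\log(p/\tilde p)=y'G^{-1}(x-\tilde x)$. Therefore
$$\int(p-\tilde p)\log(p/\tilde p)\,d\mu_T=\delta'G^{-1}(x-\tilde x).$$
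The logarithmic mean is at most the arithmetic mean, so
$$(p-\tilde p)^2\le\tfrac12(p+\tilde p)(p-\tilde p)\log(p/\tilde p).$$
By the Cauchy–Schwarz inequality,
$$|\delta|^2\le\Big(\int|y|\,|p-\tilde p|\,d\mu_T\Big)^2\le\tfrac12\big(V(t,x)+V(t,\tilde x)\big)\,\delta'G^{-1}(x-\tilde x).$$
This implies (6). ∎

### B. Proof of Proposition 1

The weak construction is the classical one [4], [8], [9]. The passage to a strong solution is in the spirit of the innovations theorem [22].

Let $X^0$ be the uncontrolled state. Its law, pinned at $x$ and $y$, is the law of
$$X_t^0+G(0,t)G(0)^{-1}(y-X_T^0),\qquad X_0^0=x.$$
Let $P^*$ be the $\pi^*$-mixture of these laws. Under $P^*$, paths are continuous on $[0,T]$, both almost surely and in $L^2$.

For $0<t_1<\dots<t_l<T$, the joint law of $(X_0,X_{t_1},\dots,X_{t_l},X_T)$ under $P^*$ is
$$e^{a(x_0)}\rho_0(dx_0)\,q_{0t_1}(x_0,x_1)\cdots q_{t_{l-1}t_l}(x_{l-1},x_l)\,dx_1\cdots dx_l\;\gamma_{G(t_l)}(y-x_l)e^{b(y)}\mu_T(dy).$$
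Thus $p_{t,X_t}$ is the conditional law of $X_T$ given the past, and
$$\mathbb E^{P^*}V(t,X_t)=\int|y|^2d\mu_T .\tag{20}$$
In particular, $\mathbb E^{P^*}|K(t,X_t)|^2$ is bounded on $(0,\tau]$ for every $\tau<T$.

By the Chapman–Kolmogorov equation, $L_t=\varphi(t,X^0_t)/\varphi(0,X_0)$ is a positive martingale with $L_0=1$. It is continuous at $0$, since martingales of $(\mathcal F_t)$ have continuous versions. Lemma 1 gives $dL=LK'dW$.

Under $L_\tau\mathbb P$, the process $\tilde W=W-\int K\,dt$ is a Wiener process on $[0,\tau]$, independent of $X_0$. Under the same measure, $X^0$ has law $P^*$ on $[0,\tau]$, by the joint law displayed above, and it solves
$$X_t=X_0+\int_0^t\beta(s)K(s,X_s)\,ds+\int_0^t\beta\,d\tilde W .\tag{21}$$

Fix $X_0$ and the path of the last integral in (21). By (6), two solutions satisfy
$$|X_t-\tilde X_t|\le C\int_0^t\big(1+V(s,X_s)+V(s,\tilde X_s)\big)|X_s-\tilde X_s|\,ds .$$
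By Gronwall's lemma, they coincide if $V$ is integrable along both. This proves the uniqueness claim.

By (20), this applies to two copies of the weak solution that are conditionally independent given $(X_0,\tilde W|_{[0,\tau]})$. The two copies coincide, so the solution on $[0,\tau]$ is a measurable function of these data. Evaluate this function at $(X_0,W|_{[0,\tau]})$ under $\mathbb P$.

By uniqueness, the resulting solutions are consistent in $\tau$. They define an adapted solution $X^*$ on $[0,T)$ with law $P^*$. Admissibility and convergence follow from the properties of $P^*$ established above. ∎

### C. Proof of Corollary 2

**(a)** The formula for $\Gamma$ is a form of the Gaussian entropic coupling [2], [23]. Let $S=\Sigma_T^{1/2}\hat\Sigma_0\Sigma_T^{1/2}$ and $E=\frac12I+(\frac14I+S)^{1/2}$. The matrices $E$ and $S$ commute, and $E^2=E+S$. Therefore
$$\Gamma+\Gamma\hat\Sigma_0\Gamma=\Sigma_T .$$
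It follows that the kernel $N(\Gamma M^{-1}x,\Gamma)$ maps $\rho_0$ to $\mu_T$.

This kernel is proportional to $e^{y'M^{-1}x}N(0,\Gamma)(dy)$. The law $N(0,\Gamma)$ is equivalent to $\mu_T$, since $\Gamma$ and $\Sigma_T$ have the same range. The resulting coupling has the form (3), so it is $\pi^*$. Completing the square gives $p_{t,x}=N(\Gamma_tG(t)^{-1}x,\Gamma_t)$, and (5) gives the stated feedback.

For positive definite data, the minimum-energy control of [2] is optimal. By part 4 of Theorem 1, it equals $u^*$. The displayed gain is continuous in $(\Sigma_0,\Sigma_T)$ on the closed cone of positive semidefinite pairs, locally uniformly in $t\in[0,T)$. This proves the statement about limits.

**(b)** Let the columns of $N$ be an orthonormal basis of $\ker\Sigma_T$. Since $G(t)\to0$, taking a Schur complement gives
$$\det(\Sigma_T+G(t))=(c_1+o(1))\det(N'G(t)N),$$
where $c_1$ is the product of the nonzero eigenvalues of $\Sigma_T$.

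The spaces
$$\mathcal K_j=\{z\in\ker\Sigma_T:\ B'(A')^iz=0\text{ for }0\le i<j\}$$
have dimensions $d_j$, and $\mathcal K_n=\{0\}$. Choose the columns $z_l$ of $N$ so that each lies in the orthogonal complement of $\mathcal K_{j_l+1}$ in $\mathcal K_{j_l}$, for some $j_l$. With $\varepsilon=T-t$,
$$\varepsilon^{-j_l}B'e^{A'\varepsilon\tau}z_l\longrightarrow\frac{\tau^{j_l}}{j_l!}B'(A')^{j_l}z_l\qquad\text{uniformly for }\tau\in[0,1].$$
The limits are linearly independent in $L^2(0,1)$, because $B'(A')^j$ is injective on the $j$th complement.

The matrix $N'G(t)N$ is $\varepsilon$ times the Gram matrix of the functions $B'e^{A'\varepsilon\tau}z_l$. Hence its determinant is $(c_2+o(1))\,\varepsilon^{\sum_l(2j_l+1)}$ with $c_2>0$, and $\sum_l(2j_l+1)=\kappa$.

Since $2h(\sigma_t)=\log\det\big(2\pi e(\Sigma_T+G(t))\big)$, the expansion follows from (15). The last assertion follows from Corollary 1 and part 3 of Theorem 1. ∎
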